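# On the Mixing Time of the Inclusion Boundary Walk on Markov Equivalence Classes under Parent-Count Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian network structures can be explored up to Markov equivalence by moving from a class to a class of its inclusion boundary. This space is known to be connected, and a class may have exponentially many neighbours. We prove that a Metropolis walk on it, whose steps take polynomial time, approaches the uniform distribution on all classes with $n$ vertices in polynomially many steps, from any start. The same holds for the classes with at most $k$ parents per vertex, for every $k\ge2$, with a polynomial that does not depend on $k$.

Both results are cases of one bound. Consider any prior giving weight $\psi_d$ to a vertex with $d$ parents, where $1=\psi_0\ge\psi_1\ge\dots$ and $\psi_2>0$. The relaxation time is at most $B(n/\psi_2)^C$, where $C$ is an absolute constant and $B$ measures how far the size of a single parent set is from being unimodal. The factor $B$ equals one for log-concave $\psi$, in particular for edge penalties, and cannot be omitted in general. The bound concerns priors and does not cover posteriors.

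## 1 INTRODUCTION

A local algorithm that works with equivalence classes of Bayesian network structures needs a neighbourhood. The inclusion boundary links two classes when one model contains the other and no model lies between them. It was constructed graphically in [Auvray and Wehenkel, 2002]. That paper proves that the space is connected, finds that a neighbourhood can be exponentially large, and asks how algorithms perform in this space.

Connectedness does not exclude bottlenecks that take exponential time to cross. We show that there are none, for the uniform distribution and for the usual priors that penalize or bound the number of parents. Indeed, for any prior of the form given in the abstract, the relaxation time is bounded, up to a factor polynomial in $n/\psi_2$, by a barrier that can be read from one parent set. The size of the neighbourhood is no obstacle, since the walk never lists it.

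Markov chains on classes were proposed in [Madigan et al., 1996], [Peña, 2007] and [He et al., 2013], and with the moves of the inclusion boundary in [Castelo and Kočka, 2003] and [Schauer and Wienöbst, 2023]. For the chain of He et al., [Bernstein and Tetali, 2017] give evidence that straightforward path or coupling arguments will not bound the mixing time. The closest published result is [Zhou and Chang, 2023]. It proves rapid mixing, with degree bounds and additional swap moves, for Gaussian posteriors that concentrate on one true class. We know of no published polynomial bound for the diffuse distributions considered here.

The main difficulty is the variation in the sizes of the classes. A uniformly random DAG has a class of bounded expected size [Schmid and Sly, 2022], but sparse random DAGs have very large classes [Jahn et al., 2025], and a spectral gap depends on atypical classes too. We split the size of a class into two parts. One comes from a forest and is treated exactly. The other is shown to grow at most polynomially along most of a family of random paths, whatever their origin.

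Section 2 introduces this splitting. Section 3 defines the walk and states the theorem, which is proved in section 4. Section 5 gives consequences and a slowly mixing example.

## 2 PRELIMINARIES

The vertex set is $[n]=\{1,\dots,n\}$, with $n\ge3$.

### 2.1 GRAPHS AND EQUIVALENCE

The *family* of a vertex $v$ in a DAG $D$ is $pa_D(v)\cup\{v\}$. A *rooted forest* is a DAG in which no vertex has two or more parents.

Two DAGs are equivalent if, and only if, they have the same skeleton and v-structures [Verma and Pearl, 1990]. We write $[D]$ for the class of $D$, $D^*$ for its essential graph, and $[E]$ for the class with essential graph $E$. We use two facts from [Andersson et al., 1997].

- If $a\to b-c$ occurs in $E$, then $a\to c\in E$.
- The elements of $[E]$ are obtained by orienting the chain components independently, each without cycle or v-structure.

Such an orientation of a component has exactly one source.

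A class $E'$ belongs to the inclusion boundary $N(E)$ if, and only if, some $D\in[E]$ and $D'\in[E']$ differ by the addition or removal of one arrow ([Auvray and Wehenkel, 2002, lemma 4.1], based on [Chickering, 2002]).

### 2.2 CROWNS AND SIGNATURES

The *crown* of $D$ is the set of vertices $v$ such that $v$ and all its ancestors have at most one parent. It has at least two vertices and induces a rooted forest. Let $r(D)$ be the product of the sizes of the trees of this forest.

The *signature* of $D$ is the set of arrows whose head has at least two parents. Let $R(D)$ be the number of distinct signatures in $[D]$. It equals one for a rooted forest.

**Lemma 2.1** *The DAGs with the same skeleton and signature as $D$ are the $r(D)$ DAGs obtained by rerooting the trees of the crown. They belong to $[D]$. Hence $\sum_{D'\in[D]}1/r(D')=R(D)$.*

**Proof.** Deleting the signature leaves a rooted forest. A tree of this forest whose root is the head of a deleted arrow must keep that root. The other trees are those of the crown. No arrow enters them, so they can be rerooted freely. The skeleton and signature determine the v-structures. ∎

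Let $D^P$ be $D$ with a new sink $j$ whose parent set is $P$. For a fixed skeleton, the signature determines which sets of at least two vertices are families. In particular, a pair is a family exactly when it is an edge outside the signature. For $|P|\ge2$, let $R_P(D)$ count the signatures in $[D]$ for which $P$ is a family. For $|P|\le1$, let $R_P(D)=0$.

**Lemma 2.2** *$R(D)\le R(D^P)\le R(D)+2|P|R_P(D)$.*

**Proof.** The DAGs $D'^P$ with $D'\in[D]$ belong to $[D^P]$ and have exactly $R(D)$ signatures.

Let $L\in[D^P]$ be such that $j$ has a child. The DAG $D'=L-j$ belongs to $[D]$. Let $c$ be a child of $j$. The other parents of $c$ lie in $P$, because $j$ is not the tail of a v-structure. Moreover, $c$ is adjacent to every other $y\in P$, because otherwise $c\to j\leftarrow y$ would be a v-structure of $D^P$ missing from $L$.

By acyclicity, the children can thus be listed as $c_1,\dots,c_t$ so that the family of $c_h$ in $D'$ is $P\setminus\{c_{h+1},\dots,c_t\}$. In particular, $P$ is a family of $D'$. This list and the signature of $D'$ determine the signature of $L$.

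The signature of $D'$ identifies the vertex having a given family of size at least three. A family of size two leaves two choices, and a family of size one leaves one. For each $t\le|P|$ there are therefore at most two lists. Finally, if $|P|=1$, then $L$ has the signature of $D'^P$. ∎

### 2.3 PENALTIES

A *penalty* is a sequence $1=\psi_0\ge\psi_1\ge\dots\ge\psi_{n-1}\ge0$ with $\psi_2>0$. We put $\lambda=\psi_1$ and
$$\Psi(D)=\prod_v\psi_{|pa_D(v)|}.$$
Equivalent DAGs are linked by reversals of covered arrows [Chickering, 1995], and such a reversal exchanges two in-degrees. Hence $\Psi$ is a function of the class. Let $\pi(E)\propto\Psi(E)$ be the resulting prior on *classes*. Graphs and parent sets of weight zero are discarded throughout.

Let $g_i(d)=\psi_d\binom{i-1}{d-1}$. The *barrier* $B$ is the least number, at least one, such that
$$\min\{g_i(d_1),g_i(d_2)\}\le B\,g_i(d)\qquad(1\le d_1\le d\le d_2\le i<n).$$

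If $\psi_d\binom{n-1}{d}$ is log-concave, then $B=1$. Indeed, $g_i(d)$ is proportional to the product of this sequence and $d\prod_{h=i+1}^{n-1}(h-d)$, so it is log-concave too. This covers:

- the uniform prior, $\psi_d=1$;
- the edge penalties $\psi_d=\lambda^d$, with $0<\lambda\le1$;
- the BIC penalty for $N$ records of $q$-valued variables, $\psi_d=N^{-(q-1)(q^d-1)/2}$;
- each of these, restricted to at most $k\ge2$ parents;
- the weights $\psi_d=\binom{n-1}{d}^{-1}$ of [Friedman and Koller, 2003], restricted to at most $k$ parents, with $2\le k\le n/2$.

### 2.4 VARIANCES

We write $a\lesssim b$ if $a\le(n/\psi_2)^Cb$ for an absolute constant $C$. For weights $w$ on a finite set, not necessarily normalized, let
$$\mathcal V_w(f)=\min_c\sum_yw(y)(f(y)-c)^2.$$
The next lemma is a decomposition argument in the manner of [Madras and Randall, 2002].

**Lemma 2.3** *Split a weighted set into at most $n$ layers, whose weights satisfy $\min\{z_g,z_i\}\lesssim z_h$ for $g<h<i$. Suppose that the restriction of $f$ to each layer has $\mathcal V_w\lesssim\Delta$. Suppose also that layers $h$ and $h+1$ are joined by a set of pairs $(y,y')$, with no point in more than $n^2$ pairs, such that*
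$$w(y')\lesssim w(y),\qquad\sum w(y')\gtrsim z_{h+1},\qquad\sum w(y')(f(y)-f(y'))^2\lesssim\Delta.$$
*Then $\mathcal V_w(f)\lesssim\Delta$.*

**Proof.** Let $c_h$ be the mean of $f$ on layer $h$. Write $c_h-c_{h+1}$ as a sum of three differences through $f(y)$ and $f(y')$. Summing over the pairs gives $z_{h+1}(c_h-c_{h+1})^2\lesssim\Delta$.

Let $i$ be a heaviest layer. Every layer between $g$ and $i$ has weight $\gtrsim z_g$, so $z_g(c_g-c_i)^2\lesssim\Delta$. Sum over $g$ and add the variances within the layers. ∎

We also use two results on matroids. The numbers of independent sets of each size form a log-concave sequence [Adiprasito et al., 2018]. On the bases of a matroid of rank $k$, the walk that removes a uniform element and then completes uniformly to a basis has spectral gap at least $1/k$ [Anari et al., 2019].

## 3 DEFINITION OF THE INCLUSION BOUNDARY WALK

**Algorithm 3.1** From $E$, stay with probability $1/2$. Otherwise, draw $D\in[E]$ and an ordered pair $(a,b)$ of distinct vertices, both uniformly. Remove $a\to b$ from $D$ if it is present, and add it if not. If the result $D'$ is not a DAG, stay. Otherwise, move to $E'=D'^*$ with probability
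$$\min\Big\{1,\frac{\Psi(E')\,|[E]|}{\Psi(E)\,|[E']|}\Big\}.$$

The proposal is that of [Castelo and Kočka, 2003], with an exactly uniform representative. A step takes polynomial time, since the elements of a class can be counted and sampled in polynomial time [Wienöbst et al., 2023].

Let $J(E,E')$ count the pairs in $[E]\times[E']$ that differ by the addition or removal of one arrow. The transition probabilities satisfy
$$\Psi(E)p(E,E')=\frac{J(E,E')}{2n(n-1)}\min\Big\{\frac{\Psi(E)}{|[E]|},\frac{\Psi(E')}{|[E']|}\Big\}\qquad(E\ne E').\tag{1}$$
The walk is thus reversible for $\pi$. Its possible moves lead exactly to the elements of $N(E)$ of positive weight.

**Theorem 3.1** *There is an absolute constant $C$ such that, for every $n\ge3$ and every penalty, the spectral gap of the walk is at least $B^{-1}(\psi_2/n)^C$. Hence the walk started at $E$ is within total variation distance $\varepsilon$ of $\pi$ after*
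$$B\,(n/\psi_2)^C\ln\frac1{\varepsilon\,\pi(E)}$$
*steps.*

The second statement is a standard consequence of the first [Levin and Peres, 2017]. We have $\ln(1/\pi(E))=O(n^2)$ for the empty graph. The same holds for every $E$ when $\pi$ is uniform, with or without a bound on the number of parents.

Let $f$ be a function on classes, regarded also as a function on DAGs. We must show that
$$\mathcal V_\Psi(f)\lesssim B\,\mathcal D(f),\qquad\text{where }\ \mathcal D(f)=\sum_{\{E,E'\}}\Psi(E)p(E,E')(f(E)-f(E'))^2.$$
Define $u(D)=\Psi(D)/r(D)$, $w(D)=u(D)/R(D)$ and
$$\Gamma_f(D)=\sum_{e\in D}\frac{(f(D)-f(D-e))^2}{\max\{R(D),R(D-e)\}},$$
where $e$ ranges over the arrows of $D$. By lemma 2.1, $w$ sums to $\Psi(E)$ on $[E]$.

**Lemma 3.2** *$\sum_Du(D)\Gamma_f(D)\lesssim\mathcal D(f)$.*

**Proof.** Removing an arrow splits, enlarges or creates at most one tree of the crown. Hence $r(D-e)\le n\,r(D)$ and $u(D)\le n\,u(D-e)$. The left side is therefore at most
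$$n\sum_{D,e}\min\{w(D),w(D-e)\}\,(f(D)-f(D-e))^2.\tag{2}$$

The arrows of a tree of the crown are reversible. That tree thus lies in one chain component, which no arrow enters, and it is determined by the orientation of that component. Consequently, $w$ is a product measure on $[E]$, and on each component its density with respect to the uniform law is at most $n$. If membership in $\mathcal A\subseteq[E]$ depends on at most two components, then
$$w(\mathcal A)\le n^2\,|\mathcal A|\,\Psi(E)/|[E]|.\tag{3}$$

The v-structures created or destroyed by adding or removing $a\to b$ depend only on the components of $a$ and $b$. So does the acyclicity of the addition. Indeed, a shortest directed path from $b$ to $a$ cannot use an arrow of $E$ followed by a line of $E$. All the lines it uses thus lie in the component of $b$.

We may therefore apply (3), in each of two neighbouring classes, to the DAGs from which a given operation leads to the other class. By (1), the terms of (2) joining $E$ and $E'$ have total weight $\lesssim\Psi(E)p(E,E')$. ∎

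## 4 CONSTRUCTION OF THE PATHS

We encode a DAG by a labelling, a crown and a list of parent sets, and then change these three parts in reverse order. The encoding is related to the layer decompositions used to sample DAGs [Kuipers and Moffa, 2015]. Bounding a variance by random paths is the method of [Sinclair, 1992].

### 4.1 SORTED DAGS

A DAG $x$ is *sorted* if its crown is $[s]$ for some $s$, and the *levels* $\ell_j=\max pa_x(j)$ of the vertices $j>s$ satisfy
$$\ell_j<j,\qquad\ell_{s+1}\le\dots\le\ell_n.$$
All levels lie in $\{2,\dots,n-1\}$. Let $m_i$ be the number of vertices of level $i$. On the set $X$ of sorted DAGs, define
$$\mu(x)=\frac{u(x)}{s!\prod_im_i!},\qquad\nu(x)=\frac{\mu(x)}{R(x)}.$$
Let $\sigma x$ denote $x$ relabelled by a permutation $\sigma$.

**Lemma 4.1** *For each DAG $D$, $\ \sum_{(\sigma,x):\,\sigma x=D}\mu(x)=u(D)$.*

**Proof.** Number the crown of $D$ in random order. For $i=2,3,\dots$, append in random order the unnumbered vertices whose parents all have numbers at most $i$. By acyclicity, every vertex is eventually numbered. The outcomes are exactly the numberings that make $D$ sorted, and each has probability $1/(s!\prod_im_i!)$. ∎

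Fix $s$. The possible parent sets at level $i$ form the set
$$\mathcal P_i=\{P\subseteq[i]:\ i\in P,\text{ and }|P|\ge2\text{ if }i\le s\}.$$
Let $\omega_i=\sum_{P\in\mathcal P_i}\psi_{|P|}$ and $\rho_i(P)=\psi_{|P|}/\omega_i$. Pascal's rule and the monotonicity of $\psi$ give
$$\psi_2\le\omega_i\le\omega_{i+1}\le2(\omega_i+1)\lesssim\omega_i.\tag{4}$$

The *profile* of $x$ is the sequence $S_i=s+m_2+\dots+m_i$. The possible profiles are the nondecreasing sequences with $S_1=s$, $S_{n-1}=n$ and $S_i>i$.

Let $\mu_T$ be $\mu$ conditioned on the crown inducing the rooted forest $T$. Under $\mu_T$, a profile has probability proportional to $\prod_i\omega_i^{m_i}/m_i!$. Let $W_s$ be the sum of these products. Given the profile, the parent sets are independent, with laws $\rho_{\ell_j}$.

The profile is a Markov chain. Its transition from $S_{i-1}=S$ is
$$K_i(S,S+m)\propto\frac{\omega_i^m}{m!}\,G_i(S+m),$$
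where $G_{n-1}$ is the indicator of $\{n\}$ and
$$G_{i-1}(S)=\mathbf 1_{S\ge i}\sum_{m\ge0}\frac{\omega_i^m}{m!}\,G_i(S+m).$$

**Lemma 4.2**

*(a) Each law $K_i(S,\cdot)$ is log-concave.*

*(b) Under it, $m$ is stochastically at most $1+\mathrm{Poisson}(2)$.*

*(c) Each quantile of $K_i(S+1,\cdot)$ exceeds the same quantile of $K_i(S,\cdot)$ by $0$ or $1$.*

**Proof.** Convolution and restriction to an interval preserve log-concavity. Hence each $G_i$ is log-concave, which gives (a).

The ratio $K_i(S+1,t)/K_i(S,t)$ is proportional to $t-S$, so it increases with $t$. The ratio $K_i(S+1,t+1)/K_i(S,t)$ is proportional to $G_i(t+1)/G_i(t)$, so it does not increase. These two likelihood ratio orderings give (c).

For (b), we show by downward induction that $\phi_i(S)=\omega_i^SG_i(S)/(S-i)$ is nonincreasing on $S>i$. This is clear for $i=n-1$. For $d=S-i+1\ge1$,
$$\frac{\omega_i^S\,G_{i-1}(S)}{S-i+1}=\sum_m\frac{d-1+m}{d\;m!}\,\phi_i(S+m)=e\,\mathbb E\,\phi_i(S+\xi+\eta),\tag{5}$$
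where $\xi\sim\mathrm{Poisson}(1)$ and $\eta\sim\mathrm{Bernoulli}(1/d)$ are independent. Since $0\le\eta\le1$, this expression is nonincreasing in $S$. As $\omega_{i-1}\le\omega_i$, so is $\phi_{i-1}$.

It follows that $\omega_iG_i(t+1)\le2G_i(t)$ for $t>i$. For $m\ge1$, the probability of $m+1$ is thus at most $2/(m+1)$ times that of $m$. This gives (b). ∎

The next lemma controls $R$ without any assumption that the graph already built is typical. Let $e_i$ be the number of edges of $T$ whose larger endpoint is $i$, and put
$$b_i=\frac{20+4e_i}{i-1}\le24.$$

**Lemma 4.3** *Let $D$ be obtained from $T$ by adding $s+1,\dots,j-1$ in turn as sinks, with arbitrary parents. If $2\le i<j$ and $P\sim\rho_i$, then $\mathbb E\,R(D^P)\le(1+b_i)R(D)$. This remains true if $\rho_i$ is defined with another value of $s$.*

**Proof.** We only use the bound $\omega_i\ge\sum_{d\ge2}g_i(d)\ge(i-1)\psi_2$. Fix $D'\in[D]$. By lemma 2.2, it suffices to show that $\sum2|P|\psi_{|P|}/\omega_i\le b_i$, where the sum is over the families $P$ of $D'$ with $\max P=i$ and $|P|\ge2$.

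Suppose $i\le s$. On $[s]$, $D'$ has no triangle and no v-structure. These families are thus edges of $T$, and the sum is at most $4e_i/(i-1)$.

Suppose $i>s$. Every neighbour of $i$ in $[i-1]$ is a parent of $i$ in $D$. If $y<i$ and $i\to y\in D'$, comparing the v-structures of $D$ and $D'$ shows that

- $y$ is adjacent to every other parent of $i$ in $D$;
- every parent of $y$ in $D'$, other than $i$, is adjacent to $i$.

Take distinct vertices $y,y'$ whose families in $D'$ have maximum $i$. Each is $i$ or a smaller child of $i$ in $D'$. They are therefore adjacent, say $y\to y'\in D'$, and then $y'\ne i$. A parent $z$ of $y$ in $D'$ is either $i$ or a neighbour of $i$ in $[i-1]$. In both cases $z$ is adjacent to $y'$, and acyclicity gives $z\to y'$.

The families are thus strictly nested, so the sum is at most $2\sum_{d=2}^id\psi_d/\omega_i$. For $i=3$, this is at most 6. For $i\ge4$ and $2\le d\le i-2$, we have $\binom{i-1}{d-1}=\frac di\binom id\ge d(i-1)/2$. Hence
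$$\sum_{d=2}^{i-2}d\psi_d\le\frac{2\omega_i}{i-1}.$$
The two remaining terms add at most $4(i-2)\psi_{i-2}$, which is at most four times this sum. The total is at most $20/(i-1)$. ∎

Since $e_2+\dots+e_i\le i-1$, summation by parts gives $\sum_ib_i\le24(1+\ln n)$. By lemma 4.2(b),
$$\mathbb E\prod_i(1+b_i)^{m_i}\le\exp\Big(3\sum_ib_i\Big)\lesssim1.\tag{6}$$
The same bound holds for the remaining levels when the profile chain is started from any state at any index. By lemma 4.3, in particular,
$$\mathbb E_{\mu_T}R\lesssim1.\tag{7}$$

### 4.2 CHANGE OF THE PARENT SETS

An *elementary change* of a set adds, removes or exchanges one element.

**Lemma 4.4** *Let $|i-i'|\le1$. From each $P\in\mathcal P_i$, there is a random sequence of $O(n)$ elementary changes within $\mathcal P_i\cup\mathcal P_{i'}$ whose last set has law $\rho_{i'}$. If $P\sim\rho_i$, it visits each set $Q$ with probability $\lesssim B\rho_{\max Q}(Q)$.*

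**Proof.** If $i\ne i'$, we first change the level. Add $1$ if $P$ is a singleton. Then exchange $i$ for $i'$ if $i'\notin P$. If $i'\in P$, exchange $i$ for $1$ when $P=\{i',i\}$, and remove $i$ otherwise.

Each set $Q$ so obtained has weight at least $\psi_2\psi_{|P|}$ and arises from polynomially many $P$. By (4), its probability is $\lesssim\rho_{\max Q}(Q)$. We may thus assume that $i=i'$.

Draw $P'\sim\rho_i$ independently. While the current set is larger than $P'$, remove a random element outside $P'$. While it is smaller, add a random missing element of $P'$. Finish by random exchanges towards $P'$.

Let $g$ be the law of $|P|$. A size $d$ is visited only if it lies between $|P|$ and $|P'|$. In that case $g(|P|)$ or $g(|P'|)$ is at most $Bg(d)$, an event of probability at most $2nBg(d)$. By symmetry under the permutations of $[i-1]$, all sets of size $d$ in $\mathcal P_i$ are equally likely to be visited. ∎

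Applying this lemma to the parent set of a vertex will be called *redrawing* that vertex.

For an undirected forest $F$ on $[s]$, let $X_F$ be the set of sorted DAGs whose crown has skeleton $F$. Rerooting preserves $\mu$ and $f$. Hence $f$ has the same law under all $\mu_T$, where $T$ is a rooting of $F$. Let $c_F$ be a median of that law, and put
$$\mathcal E_F=\sum_{x\in X_F}\mu(x)\Gamma_f(x),\qquad\mathcal E(f)=\sum_F\mathcal E_F.$$

**Theorem 4.5** *$\sum_{x\in X_F}\nu(x)(f(x)-c_F)^2\lesssim B\,\mathcal E_F$.*

**Proof.** Fix a rooting $T$ and a sorted DAG $x$ with crown $T$ and profile $S$.

*The path.* Draw independent uniform variables $U_2,\dots,U_{n-1}$. Let $t_i$ be the $U_i$-quantile of $K_i(S_{i-1},\cdot)$. Let $S^{i,t}$ be the profile that begins with $S_1,\dots,S_{i-1},t$ and continues by taking the quantiles given by $U_{i+1},\dots,U_{n-1}$.

We proceed in rounds $i=n-1,\dots,2$. In round $i$, the profile is $S^{i,t}$, where $t$ moves by unit steps from $S_i$ to $t_i$. Each round starts with the last profile of the previous one.

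By lemma 4.2(c), $S^{i,t+1}-S^{i,t}$ is the indicator of an interval of indices $[i,h)$. We pass between these two profiles through the profiles $S^{i,t}+\mathbf 1_{[k,h)}$, for $i\le k\le h$. Each change of $k$ alters the level of one vertex by one, and we redraw that vertex at its new level. At the end of the round, we redraw the vertices of level $i$ that have never been redrawn, from last to first.

If $t$ increases, only vertices beyond $t$ are affected. If it decreases from $t+1$ to $t$, the vertex $t+1$ is affected first, and no smaller vertex is affected. The vertices never redrawn therefore always form an initial segment. Call the others *fresh*, except the one being redrawn.

Finally, split each exchange into a removal followed by an addition. We obtain a path of length $O(n^4)$ whose end has law $\mu_T$, whatever $x$ is. Consecutive DAGs differ by one arrow, and the larger of the two is sorted.

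*Congestion.* We claim that if $x\sim\mu_T$, each sorted $z$ is visited with probability $\lesssim B\mu_T(z)$.

Given $S_1,\dots,S_{i-1}$, the values $S_i$ and $t_i$ are independent draws from a unimodal law. A given $t$ lies between them with probability at most $2nK_i(S_{i-1},t)$. A profile therefore occurs as a visited $S^{i,t}$ with probability at most $2n$ times its probability under $\mu_T$.

An intermediate profile is obtained from $S^{i,t+1}$ by transferring one unit from $m_i$ to some $m_k$ with $k\ge i$. By (4), this divides the probability by at most $n$. There are at most $n^2$ such transfers. Every profile is thus visited with probability $\lesssim$ its probability under $\mu_T$.

Given $S$ and the $U_i$, the schedule of redrawings is fixed. Between redrawings, the parent sets are independent, with the laws of their current levels. Lemma 4.4 now proves the claim.

*Growth of $R$.* Fix $x$ again. Condition on the $U_i$ and on the trajectory of the vertex being redrawn, and build the current DAG $z$ by adding sinks to $T$. By lemma 2.2, its initial segment has $R\le R(x)$, and the vertex being redrawn multiplies $R$ by at most $2n+1$. The fresh parent sets are independent, so lemma 4.3 gives
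$$\mathbb E\,R(z)\le(2n+1)\,R(x)\prod_{j\text{ fresh}}(1+b_{\ell_j}).$$

In round $i$, no fresh vertex has a level below $i$, and at most $t_i-S_{i-1}$ have level $i$. Apart from one vertex, their numbers at the higher levels are at most those of some $S^{i,t}$. Apply (6) to each of the at most $n^2$ pairs $(i,t)$. The expected sum of $R$ along the path is then $\lesssim R(x)$.

By Markov's inequality, there is an $M\lesssim1$ such that, with probability at least $3/4$, $R\le MR(x)$ along the whole path.

*Conclusion.* With probability at least $1/2$, $c_F$ lies between $f(x)$ and the final value of $f$. Both events therefore occur with probability at least $1/4$. The Cauchy–Schwarz inequality along the path gives
$$(f(x)-c_F)^2\lesssim R(x)\;\mathbb E\sum_{z\text{ sorted and visited}}\Gamma_f(z).$$
Multiply by $\mu(x)/R(x)$, sum over $x$ and use the congestion bound. Then sum over $T$. ∎

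### 4.3 CHANGE OF THE CROWN

A forest $F$ on $[s]$ with $|F|$ edges has weight
$$\bar\mu(F)=\mu(X_F)=\lambda^{|F|}W_s/s!.$$
Let $F^+$ be $F$ with a new leaf $s+1$ attached to $1$. Call $(F,F')$ a *link* if $F'=F^+$, or if $F'$ is a forest on $[s]$ obtained by adding an edge to $F$.

**Lemma 4.6** *For every link, $\bar\mu(F')\lesssim\bar\mu(F)$ and $\bar\mu(F')(c_F-c_{F'})^2\lesssim B(\mathcal E_F+\mathcal E_{F'})$.*

**Proof.** We define a map $x\mapsto\tilde x$ into $X_F$ on at least half of the weight of $X_{F'}$.

If $F'$ is a forest on $[s]$, remove the extra arrow. If $F'=F^+$, keep only the $x$ in which $s+1$ is not a root, and add $2\to s+1$. The vertex $s+1$ then leaves the crown and gets the least level, so $\tilde x$ is sorted. In both cases, the map is at most two-to-one and $\mu(\tilde x)\gtrsim\mu(x)$. This proves the first claim.

The DAG $\tilde x$ is built by adding sinks to a rooted forest on $[s]$. By lemmas 2.2 and 4.3 and by (6), both $R(x)$ and $R(\tilde x)$ have expectation $\lesssim1$ on the domain of the map. They are thus both $\lesssim1$ on a set of weight at least $\bar\mu(F')/4$. On that set, multiply the inequality
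$$\tfrac13(c_F-c_{F'})^2\le(f(x)-c_{F'})^2+(f(x)-f(\tilde x))^2+(f(\tilde x)-c_F)^2$$
by $\mu(x)$ and sum. Theorem 4.5 bounds the outer terms. The middle term is $\lesssim\Gamma_f(x)+\Gamma_f(\tilde x)$. ∎

Let $A_s=\sum_F\lambda^{|F|}/s!$, summed over the forests on $[s]$. The crowns of size $s$ have total weight $Z_s=A_sW_s$. We must exclude a bottleneck in $s$.

**Lemma 4.7** *If $2\le s_1<s<s_2\le n$, then $\min\{Z_{s_1},Z_{s_2}\}\lesssim Z_s$.*

**Proof.** Fix $2\le s<n$. It suffices to find $\theta,\gamma>0$ such that $A_t\lesssim A_s\theta^{t-s}$ and $W_t\lesssim W_s\gamma^{t-s}$ for $2\le t\le n$.

*The sequence $A$.* For $0<y\le1/e$, put $\alpha_k=k^{k-1}y^k/(\lambda\,k!)$. By Stirling's formula, $\alpha_k$ is within constant factors of $k^{-3/2}(ey)^k/\lambda$. Let $Y=\sum_kkY_k$, where the $Y_k$ are independent Poisson variables of means $\alpha_k/k$.

By Cayley's formula and the exponential formula, $q_t=\Pr(Y=t)$ is proportional to $A_t(y/\lambda)^t$. We thus only need a $y$ for which $q_s\gtrsim1$.

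Choose $y$ so that $\mathbb EY=\sum_k\alpha_k=s$ if this is possible, and $y=1/e$ otherwise. In both cases $\mathbb EY\le s$, so $\Pr(Y\le s)\ge1/(s+1)$. The identity $\mathbb E[Yh(Y)]=\sum_k\alpha_k\mathbb E\,h(Y+k)$ gives
$$s\,q_s=\sum_{j=1}^s\alpha_jq_{s-j}.$$

If $y=1/e$, then $\alpha_j\gtrsim1$ for $j\le s$, so $\Pr(Y<s)\lesssim q_s$. If $\mathbb EY=s$, the same identity and the bound $\sum_{k>j}\alpha_k=O(j\alpha_j)$ give
$$\Pr(Y<s)\le\mathbb E(s-Y)^+=\mathbb E(Y-s)^+=\sum_{j=0}^sq_{s-j}\sum_{k>j}\alpha_k=O(s^2q_s).$$
In both cases $q_s\gtrsim1$.

*The sequence $W$.* We express $W_s$ as the volume of a polytope of the type studied in [Stanley and Pitman, 2002]. Put $a_i=1+i\lambda$ and $\beta_i=\sum_d\psi_d\binom id\ge a_i$. Define $H_n=1$ and
$$H_s(a)=\mathrm{vol}\{a\le y_{s+1}\le\dots\le y_n:\ y_j\le\beta_{j-1}\text{ for all }j\}.$$
Starting at $a_s$, cut consecutive intervals of lengths $\omega_2,\omega_3,\dots$. For $i\ge s$, the interval of index $i$ ends at $\beta_i$. Counting the points in each interval shows that $W_s=H_s(a_s)$.

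In the same way, for $\delta>0$,
$$H_s(\beta_s-\delta)=\sum_{m\ge1}\frac{\delta^m}{m!}\,G_s(s+m).$$
The sequence $\chi_m=\lambda^mG_s(s+m)/m$ is nonincreasing. This follows from (5) and $\omega_{s+1}\ge\lambda$, and is trivial if $s=n-1$. Therefore
$$\frac{e^{-\delta/\lambda}H_s(\beta_s-\delta)}{\delta}=\frac1\lambda\,\mathbb E\,\chi_{1+\mathrm{Poisson}(\delta/\lambda)}\quad\text{is nonincreasing in }\delta.\tag{8}$$

By the Brunn–Minkowski inequality, $H_s$ is log-concave. Let $-\kappa_0<0$ be its logarithmic derivative at $a_s$, and let $\kappa=\min\{\kappa_0,1/\lambda\}$. We claim that
$$H_s(y)\lesssim W_s\,e^{-\kappa(y-a_s)}.\tag{9}$$
If $\kappa=\kappa_0$, this holds for all real $y$ by log-concavity. If $\kappa<\kappa_0$, it holds for $y\ge a_s$ by log-concavity, and for $1\le y<a_s$ by (8) and $\beta_s-a_s\ge\psi_2$.

Put $\gamma=\kappa e^{-\kappa\lambda}$. In the volume $W_{s-k}$, drop the upper bounds on the first $k$ coordinates and integrate (9) $k$ times. This gives $W_{s-k}\lesssim W_s\gamma^{-k}$.

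For $W_{s+k}$, take $y=a_{s+k-1}-k/\kappa$. Inequality (9) applies, since $y=a_{s-1}$ when $\kappa=1/\lambda$. Consider the points $y\le y_{s+1}\le\dots\le y_{s+k}$ with $y_{s+j}\le y+j/\kappa$. By the enumeration of parking functions, they have volume $\kappa^{-k}(k+1)^{k-1}/k!$. They also satisfy $y_{s+j}\le a_{s+j-1}\le\beta_{s+j-1}$. As $H_{s+k}$ is nonincreasing,
$$\kappa^{-k}\frac{(k+1)^{k-1}}{k!}\,W_{s+k}\le H_s(y)\lesssim W_s\,e^{k-\kappa\lambda(k-1)}.$$
Stirling's formula gives $W_{s+k}\lesssim W_s\gamma^k$. ∎

**Theorem 4.8** *On $X$, $\ \mathcal V_\nu(f)\lesssim B\,\mathcal E(f)$.*

**Proof.** Put $\Delta=B\mathcal E(f)$. By theorem 4.5 and $\nu\le\mu$, it suffices to show that $F\mapsto c_F$ has $\mathcal V_{\bar\mu}\lesssim\Delta$. By lemma 4.6,
$$\sum_{\text{links}}\bar\mu(F')(c_F-c_{F'})^2\lesssim\Delta.\tag{10}$$

The forests on $[s]$ with $k$ edges are the bases of a matroid and have equal weights. An exchange between two of them passes through two links, and each link serves at most $n^2$ exchanges. The gap bound of section 2.4 and (10) show that the variance on these forests is $\lesssim\Delta$.

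For fixed $s$, the weights of these layers are log-concave in $k$. Every forest with $k+1$ edges is linked to one with $k$ edges. By lemma 2.3, the variance on all the forests on $[s]$ is $\lesssim\Delta$.

Every forest has a vertex of degree at most one, so $A_{s+1}\le(1+s\lambda)A_s$. Summing over the forests $F$ on $[s]$, we get
$$\sum_F\bar\mu(F^+)=\frac{\lambda A_sW_{s+1}}{s+1}\gtrsim Z_{s+1}.\tag{11}$$
Together with lemma 4.7, this allows a second application of lemma 2.3, with layers indexed by $s$. ∎

### 4.4 CHANGE OF THE LABELS

Let $\tau_j$ exchange $j$ and $j+1$. Let $X^j$ be the set of $x\in X$ such that $\tau_jx$ is sorted and has the same profile as $x$. For such an $x$, we have $\nu(\tau_jx)=\nu(x)$.

**Lemma 4.9** *For $1\le j<n$, $\ \nu(X^j)\gtrsim\mu(X)\ge\nu(X)$.*

**Proof.** Lemma 4.6 and (11) give $Z_{s+1}\lesssim Z_s$. We also have $Z_2\lesssim Z_3$. Indeed, $W_2\le\psi_2H_3(a_2)$, and $H_3(a_2)\lesssim W_3$ by (8), or trivially if $n=3$. We may thus fix $s\ne j$ such that $Z_s\gtrsim\mu(X)$.

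Put $m_1=m_n=0$. Given $s$, lemma 4.2(b) shows that $m_j+m_{j+1}\le12$ with probability at least $1/2$. We modify these profiles as follows.

- If $j<s$, transfer $m_j$ to $m_{j+1}$. Given the new profile, all the vertices of level $j+1$ have $j$ as a parent with probability at least $n^{-12}$. In that case $x\in X^j$.
- If $j>s$, transfer $m_j$ and $m_{j+1}$ to $m_{j-1}$. Now $\ell_{j+1}<j$, so we can raise $\ell_j$ to $\ell_{j+1}$. Every DAG with the resulting profile belongs to $X^j$.

At most 13 units are transferred, and none goes down by more than two levels. By (4), the probability of a profile is multiplied by a factor $\gtrsim1$. Each new profile has polynomially many preimages. Hence $\mu(X^j)\gtrsim\mu(X)$. By the Cauchy–Schwarz inequality and (7),
$$\nu(X^j)\ge\frac{\mu(X^j)^2}{\sum_x\mu(x)R(x)}\gtrsim\mu(X).\qquad∎$$

**Proof of theorem 3.1.** Let $f_\sigma(x)=f(\sigma x)$, and let $c_\sigma$ be its mean under $\nu$. Theorem 4.8 gives
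$$\sum_x\nu(x)(f_\sigma(x)-c_\sigma)^2\lesssim B\,\mathcal E(f_\sigma).$$
We have $f_\sigma(x)=f_{\sigma\tau_j}(\tau_jx)$. Summing over $X^j$ and using lemma 4.9, we obtain
$$\nu(X)(c_\sigma-c_{\sigma\tau_j})^2\lesssim B\big(\mathcal E(f_\sigma)+\mathcal E(f_{\sigma\tau_j})\big).$$

Every permutation $\sigma'$ is a product of at most $n^2$ transpositions $\tau_j$. Therefore
$$\nu(X)\sum_\sigma(c_\sigma-c_{\sigma\sigma'})^2\lesssim B\sum_\sigma\mathcal E(f_\sigma).$$
Averaging over $\sigma'$ gives the same bound with $c_{\sigma\sigma'}$ replaced by the average $c$ of the $c_\sigma$. By lemmas 4.1 and 3.2,
$$\mathcal V_\Psi(f)\le\sum_{\sigma,x}\nu(x)(f_\sigma(x)-c)^2\lesssim B\sum_\sigma\mathcal E(f_\sigma)=B\sum_Du(D)\Gamma_f(D)\lesssim B\,\mathcal D(f).\qquad∎$$

## 5 APPLICATION TO LEARNING

The first consequence concerns the search space itself. For a set $\mathcal A$ of classes, let $\partial\mathcal A$ be the set of classes outside $\mathcal A$ that have a neighbour in $\mathcal A$.

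**Corollary 5.1** *For every penalty, $\pi(\mathcal A)\le1/2$ implies $\pi(\partial\mathcal A)\gtrsim\pi(\mathcal A)/B$. In particular, every set containing at most half of all the classes satisfies $|\partial\mathcal A|\ge|\mathcal A|/n^{O(1)}$.*

**Proof.** The stationary flow out of $\mathcal A$ is at most $\pi(\partial\mathcal A)$. It is at least the gap times $\pi(\mathcal A)(1-\pi(\mathcal A))$. ∎

When the number of parents is small, the choice of the proposal matters little.

**Corollary 5.2** *Suppose that a penalty has $\psi_d=0$ for $d>k$. The lazy Metropolis chain for $\pi$ that proposes a uniform element of $N(E)$ has gap $\gtrsim2^{-k}/B$.*

**Proof.** By sections 4.1 to 4.3 of [Auvray and Wehenkel, 2002], a neighbour is specified by an ordered pair of vertices and a complete set. Hence $|N(E)|\le n^2(1+n2^k)$. The flow of this chain between two neighbours is thus $\gtrsim2^{-k}\min\{\pi(E),\pi(E')\}$. That of algorithm 3.1 is at most this minimum. ∎

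The walk can also generate test structures of a prescribed size.

**Corollary 5.3** *Let $k\ge2$ and $m\ge1$. Suppose that at least half of the classes with at most $k$ parents per vertex have $m$ edges or more. Those with exactly $m$ edges can then be sampled within distance $\varepsilon$ of the uniform law, in time polynomial in $n$ and $\ln(1/\varepsilon)$.*

**Proof.** Take $\psi_d=\lambda^d\mathbf 1_{d\le k}$, and let $\mathcal A$ be the set of classes with fewer than $m$ edges. For $\lambda=n^{-3}$, the total weight is at most $(1+\lambda)^{n^2}<2$, so $\pi(\mathcal A)>1/2$. For $\lambda=1$, we have $\pi(\mathcal A)\le1/2$.

Some intermediate $\lambda$ thus gives $\pi(\mathcal A)=1/2$. By corollary 5.1, the probability of exactly $m$ edges is then at least $n^{-O(1)}$. Rounding $\lambda$ to a multiple of $n^{-5}$ changes this probability by a bounded factor.

Draw such a multiple uniformly in $[n^{-3},1]$, run the walk from the empty graph, and accept if the result has $m$ edges. For every $\lambda$, the law $\pi$ conditioned on this event is uniform. Polynomially many trials suffice. ∎

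Monotonicity of the penalty alone does not ensure rapid mixing.

**Proposition 5.4** *Let $\psi_d=1$ for $d\le2$ and $\psi_d=2^{-0.9n}$ for $d\ge3$. For large $n$, the gap is at most $2^{-n/3}$.*

**Proof.** Let $\mathcal A$ be the set of classes with at most two parents per vertex, and let $a\le n^{2n}$ be the number of DAGs that they contain. Then $\Psi(\partial\mathcal A)\le2^{-0.9n}n^2a$.

Apply lemmas 4.1 and 4.9 to the penalty $\mathbf 1_{d\le2}$. Summing over these DAGs, we get
$$|\mathcal A|\ge n^{-O(1)}\sum_D\frac1{r(D)}\ge n^{-O(1)}3^{-n/3}a.$$
Hence $\pi(\partial\mathcal A)/\pi(\mathcal A)\le n^{O(1)}2^{-0.37n}$.

The DAGs compatible with one fixed order lie in distinct classes. Their total weight is at least $\prod_j\max\{1,2^{j-1-0.9n}\}=2^{\Omega(n^2)}$, so $\pi(\mathcal A)\le1/2$ for large $n$. The gap is then at most $2\pi(\partial\mathcal A)/\pi(\mathcal A)$. ∎

## 6 CONCLUSION

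For every nonincreasing parent-count prior with $\psi_2>0$, the relaxation time of the inclusion boundary walk is at most $B$ times a polynomial in $n/\psi_2$. It is thus polynomial for the uniform prior, for every bound of two or more parents, and for edge penalties with $1/\lambda$ polynomially bounded. This holds even though the neighbourhoods and the classes can be exponentially large.

The exponent given by the proof is large, and we have not tried to reduce it. The proof also relies on the symmetry between the vertices, which data destroy. It therefore gives no guarantee for posterior sampling or for greedy search.
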